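# Expanding After Normalizing: A Simpler Error Analysis of Piecewise Sparse Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Piecewise Sparse Attention (PISA) evaluates a few key-value blocks exactly and approximates the others around their centroids. Its accuracy guarantee is the total error theorem of Li et al., whose proof estimates the softmax numerator and denominator separately and then controls their quotient. We give a simpler proof by expanding the normalized output itself. As the unselected keys move from their centroids to their true positions, the attention output traces a curve, and block-wise first-order PISA is exactly the tangent-line prediction of its endpoint. One bound on the second derivative of this curve then gives the theorem. The argument uses only one-variable calculus and needs no additional hypothesis. It also shows that the exponential factor and the normalization factor can both be deleted from the original bound.

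## 1 Introduction

Block-sparse attention lowers the cost of diffusion transformers by skipping most key-value blocks. PISA, introduced by Li et al. [1], compensates for the skipped blocks with a zeroth-order term for each block and one shared first-order correction. The main theorem of that paper [1, Theorem 3.1] bounds the resulting error by three features of the skipped blocks: their attention mass, the spread of their scores, and the variation among their key-value covariances.

The original proof expands each exponential before normalizing. This has two costs. (1) *Repeated estimates:* the Taylor remainder must be carried through the denominator, the numerator and their quotient, and then converted into attention mass. (2) *Extra factors:* the remainder introduces an exponential of the score spread, and the quotient introduces a ratio of normalizers.

We avoid both costs by normalizing first and expanding once. Our contributions are:

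1. We prove the total error theorem from the first two derivatives of the attention output along a single path. The proof is self-contained and uses no lemma of [1].
2. The same proof removes both extra factors, and neither remaining constant can be lowered.
3. We recover the second-moment form of the theorem [1, Theorem C.1] as an immediate corollary.

## 2 Related Work

**Error Analysis of Centroid Compensation.** The only earlier proof of the PISA theorem that we know is the original one [1, Appendix C]. We keep two of its ingredients: score deviations sum to zero within a block, and the shared covariance matrix is compared with the block-wise matrices by the triangle inequality. For related estimators, ClusterAttention [2] splits the error exactly into a Jensen term and a covariance term. DecoupAttn [3] expresses it through numerator and denominator residuals and expands the exponential. Our argument needs no estimate of either residual.

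**Expansions of the Attention Output.** Differentiating normalized attention is not a new idea. Mitchell and Kersting [4] expand it in a query residual and obtain a covariance correction with second-order error. Closest to our construction, POEM [5, Appendix A.3] interpolates between uniform and softmax weights inside one block, and uses the first-order expansion to score that block. Kanwat [6] integrates the first derivative of the output along a straight path of logits to bound a cache-compaction error. We move all unselected blocks at once under a common softmax, identify the tangent with PISA, and bound the second derivative by the dense tail mass.

**Exponential Tilting.** The derivatives we use are standard: the first two derivatives of a log-normalizer are a mean and a variance [7]. Bounding that variance along a path and applying Taylor's formula is the familiar proof of Hoeffding's lemma [8, Lemma 2.2]. We apply the same pattern to the attention output.

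## 3 Methodology

### 3.1 Preliminaries

Fix a query $q\in\mathbb R^{1\times d}$, with the attention scale absorbed into it. We suppress the query indices used in [1]. The keys and values are row vectors $k_{j,n}$ and $v_{j,n}$, where $1\le j\le N$ indexes blocks and $1\le n\le B$ indexes positions in a block. Dense attention is

$$
o^\star=\frac1{D^\star}\sum_{j,n}\exp(qk_{j,n}^\top)\,v_{j,n},
\qquad
D^\star=\sum_{j,n}\exp(qk_{j,n}^\top).
\tag{1}
$$

Norms are Euclidean for vectors and spectral for matrices. A maximum over the empty set is $0$.

### 3.2 Piecewise Sparse Attention

**Formulation.** Partition the blocks arbitrarily into a selected set $\mathcal S$ and an unselected set $\mathcal U$. Define

$$
\bar k_j=\frac1B\sum_n k_{j,n},\qquad
\alpha_j=\exp(q\bar k_j^\top),\qquad
H_j=\sum_n(k_{j,n}-\bar k_j)^\top v_{j,n},\qquad
\bar H=\frac1N\sum_{j=1}^N H_j .
$$

With $D_{\mathcal S}=\sum_{j\in\mathcal S}\sum_n\exp(qk_{j,n}^\top)$, the PISA denominator is $\widehat D=D_{\mathcal S}+B\sum_{j\in\mathcal U}\alpha_j$. The PISA output is

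$$
\widehat o=\frac1{\widehat D}\Bigg(
\underbrace{\sum_{j\in\mathcal S}\sum_n\exp(qk_{j,n}^\top)\,v_{j,n}}_{\text{exact}}
+\underbrace{\sum_{j\in\mathcal U}\alpha_j\sum_n v_{j,n}}_{\text{zeroth order}}
+\underbrace{\sum_{j\in\mathcal U}\alpha_j\,q\bar H}_{\text{shared first order}}
\Bigg).
\tag{2}
$$

The *block-wise* variant has $H_j$ in place of $\bar H$ in the last sum.

### 3.3 Tangent-Line Approximation

**Key Insights.** Replace each unselected key by $\bar k_j+s(k_{j,n}-\bar k_j)$, and let $o(s)$ be exact softmax attention on the resulting keys, so that $o(1)=o^\star$. Centering makes the denominator stationary at $s=0$, which has two consequences.

*(1) Normalization adds no first-order term.* The block-wise variant is therefore exactly $o(0)+o'(0)$.

*(2) The tail mass is largest at the dense endpoint.* The denominator is convex in $s$, so it can only grow on $[0,1]$. The dense tail mass therefore controls $o''$ along the whole path.

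**Error Analysis.** These observations give the following result, proved in Appendix B.

> **Theorem 3.1 (Total Error).** Suppose $\|q\|\le C_q$ and $\|v_{j,n}\|\le C_v$ for all $j,n$. Put
>
> $$
> \eta=\max_{j\in\mathcal U,\,n}\big|q(k_{j,n}-\bar k_j)^\top\big|,\qquad
> \rho=1-\frac{D_{\mathcal S}}{D^\star},\qquad
> \zeta=1-\frac{\widehat D}{D^\star},\qquad
> M=\max_{j\in\mathcal U}\|H_j-\bar H\|.
> $$
>
> Then $0\le\zeta<1$, and
>
> $$
> \|\widehat o-o^\star\|
> \;\le\;\rho\left(C_v\eta^2+\frac{C_qM}{B}\right)
> \;\le\;\frac{\rho}{1-\zeta}\left(C_ve^{\eta}\eta^2+\frac{C_qM}{B}\right).
> \tag{3}
> $$

Here $\rho$ is the fraction of dense attention mass on the unselected blocks, written $\tau_t/\mathcal D_t^\star$ in [1]. The range of $\zeta$ and the outer inequality in (3) are exactly [1, Theorem 3.1]. The middle expression is the improvement. Its first term bounds the departure of the curve from its tangent, and its second term is the price of sharing $\bar H$.

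## 4 Examples

Two examples show that neither term of the improved bound can be multiplied by a universal constant below $1$. Both have $d=1$, $B=N=2$ and $q=C_q=C_v=1$.

**Effect of Score Spread.** Give the selected block keys $(\lambda,\lambda)$ and values $(1,1)$. Give the unselected block keys $(\eta,-\eta)$ and values $(-1,-1)$. Then $M=0$, and

$$
\rho=\frac{\cosh\eta}{e^\lambda+\cosh\eta},\qquad
o^\star=1-2\rho,\qquad
\widehat o=1-\frac{2}{e^\lambda+1}.
$$

As $\lambda\to\infty$, the ratio $|\widehat o-o^\star|/(\rho\eta^2)$ tends to $2(1-1/\cosh\eta)/\eta^2$. This tends to $1$ as $\eta\to0$.

**Effect of the Shared Matrix.** Give the selected block keys $(1,-1)$ and values $(1,-1)$, and let all unselected keys and values be $0$. Then $\eta=0$, $\bar H=M=1$, $\widehat D=D^\star$ and $\rho=2/D^\star$. The error is $1/D^\star=\rho\,C_qM/B$, so the bound is attained.

## 5 Conclusion

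Up to its shared covariance matrix, PISA is a first-order Taylor approximation of the normalized attention output. Its total error theorem therefore reduces to one second-derivative estimate, which also gives a smaller bound. Like the original theorem, the result concerns one attention row and does not address how errors propagate across layers or denoising steps.

## A Comparison with the Original Proof

The table lists the steps of [1, Appendix C] and what becomes of each.

| Step in [1] | In Appendix B |
|---|---|
| Bound the Taylor remainder of the exponential | Replaced by the bound (5) on $o''$ |
| Bound the size of the denominator error | Not needed |
| Introduce an auxiliary numerator and bound its error | Not needed |
| Combine both errors by a perturbation bound for quotients | Not needed |
| Compare $H_j$ with $\bar H$ | Kept |
| Convert an intermediate theorem to tail-mass form by Jensen's inequality | Replaced by monotonicity of $D$, so (5) already contains $\rho$ |

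The one added ingredient is the differentiation of softmax in (4). That line supplies the tangent, the second-derivative bound and the monotonicity.

## B Error Analysis along the Path

**Notation.** Index tokens by $a=(j,n)$. Put $\delta_a=q(k_{j,n}-\bar k_j)^\top$ if $j\in\mathcal U$, and $\delta_a=0$ if $j\in\mathcal S$. For $0\le s\le1$, define

$$
w_a(s)=\exp\big(qk_a^\top-(1-s)\delta_a\big),\qquad
D=\sum_a w_a,\qquad
p_a=\frac{w_a}{D},\qquad
o=\sum_a p_av_a .
$$

At $s=1$ this is dense attention, so $D(1)=D^\star$ and $o(1)=o^\star$. At $s=0$ every token of an unselected block $j$ has weight $\alpha_j$, so $D(0)=\widehat D$. Write

$$
\mu=\sum_a p_a\delta_a,\qquad
\sigma^2=\sum_a p_a(\delta_a-\mu)^2=\sum_a p_a\delta_a^2-\mu^2
$$

for the mean and variance of $\delta$ under $p(s)$.

**Proof of Theorem 3.1.** From $w_a'=\delta_aw_a$ we obtain, in order,

$$
D'=\mu D,\qquad
p_a'=p_a(\delta_a-\mu),\qquad
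\mu'=\sigma^2,\qquad
p_a''=p_a\big((\delta_a-\mu)^2-\sigma^2\big).
\tag{4}
$$

Within each unselected block, the $p_a(0)$ are equal and the $\delta_a$ sum to zero. Hence $\mu(0)=0$.

*The second derivative.* Since $\mu'\ge0$, we have $\mu\ge0$ on $[0,1]$, so $D$ is nondecreasing. Thus $0<\widehat D\le D^\star$, that is, $0\le\zeta<1$. It also follows that the total probability $1-D_{\mathcal S}/D(s)$ of the unselected tokens is at most $\rho$ for every $s\in[0,1]$. Only these tokens can have $\delta_a\ne0$, so (4) gives

$$
\|o''\|\;\le\; C_v\sum_a|p_a''|
\;\le\;2C_v\sigma^2
\;\le\;2C_v\sum_a p_a\delta_a^2
\;\le\;2C_v\eta^2\rho .
\tag{5}
$$

*The tangent.* The exact and zeroth-order terms of (2), divided by $\widehat D$, add up to $o(0)$. By (4) and $\mu(0)=0$,

$$
o'(0)=\sum_a p_a(0)\,\delta_av_a=\sum_{j\in\mathcal U}\frac{\alpha_j}{\widehat D}\,qH_j .
$$

Subtracting Taylor's formula $o^\star=o(0)+o'(0)+\int_0^1(1-s)\,o''(s)\,ds$ from (2) therefore gives

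$$
\widehat o-o^\star
=\sum_{j\in\mathcal U}\frac{\alpha_j}{\widehat D}\,q(\bar H-H_j)
\;-\;\int_0^1(1-s)\,o''(s)\,ds .
\tag{6}
$$

The unselected probability at $s=0$ is $B\sum_{j\in\mathcal U}\alpha_j/\widehat D\le\rho$, so the sum in (6) has norm at most $\rho\,C_qM/B$. By (5), the integral has norm at most $\rho\,C_v\eta^2$. This proves the first inequality in (3). The second holds because $e^\eta\ge1$ and $0\le\zeta<1$. $\qquad\blacksquare$

The intermediate theorem of Li et al. [1, Theorem C.1] was not needed above, but it follows from the same identity.

**Corollary B.1 (Second-Moment Form).** *Let*

$$
S_2=\sum_{j\in\mathcal U}\alpha_j\sum_n\delta_{j,n}^2,\qquad
R=\sum_{j\in\mathcal U}\alpha_j(H_j-\bar H),\qquad
A=\sum_{j\in\mathcal U}\alpha_j .
$$

*With the hypotheses of Theorem 3.1,*

$$
\|\widehat o-o^\star\|
\le\frac{C_ve^\eta S_2+\|qR\|}{\widehat D}
\le\frac{C_ve^\eta S_2+C_qMA}{\widehat D}.
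$$

**Proof.** On an unselected block, $p_a(s)=\alpha_je^{s\delta_a}/D(s)\le e^\eta\alpha_j/\widehat D$. The next-to-last expression in (5) is therefore at most $2C_ve^\eta S_2/\widehat D$. Use this bound in (6), whose first term is $-qR/\widehat D$, and note that $\|qR\|\le C_qMA$. $\qquad\blacksquare$
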